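# Conformal Prediction with Missing Values: A Short Proof of Mask-Conditional Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing data augmentation produces conformal intervals whose coverage holds given the pattern of missing covariates. Zaffran, Dieuleveut, Josse and Romano (2023) established this for two algorithms. They used exchangeability for the first, and added a stochastic domination argument for the second. We prove both guarantees at once: given all the masks, each algorithm is ordinary split conformal prediction, and one count of ranks concludes. The domination assumption is not needed, and the second algorithm turns out to be exactly valid as well. Two counterexamples show that the independence assumptions must concern the whole sample, and that the modification of the second algorithm made in the theorem cannot be dropped.

## 1 Introduction

Conformal prediction (CP) turns any fitted model into prediction intervals with finite-sample coverage (Papadopoulos et al., 2002; Vovk et al., 2005; Lei et al., 2018). When covariates are missing, coverage can be correct on average and yet poor for some patterns of missing values, or *masks*. Zaffran et al. (2023), henceforth ZDJR, therefore ask for *mask-conditional validity* (MCV). For a miscoverage rate $\alpha\in(0,1)$ and every mask $m$ of positive probability, this requires
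$$
\mathbb P\big(Y^{(n+1)}\in\widehat C_\alpha \mid M^{(n+1)}=m\big)\ge 1-\alpha. \tag{1}
$$

Their main result, Theorem 5.3, gives (1) for CP-MDA-Exact and for a modified CP-MDA-Nested. Its proof has three stages. Exchangeability handles the first algorithm (their Theorem E.2). A comparison of conditional distribution functions then transfers coverage from one mask to another (Lemma E.3). This step uses a domination assumption, and also a condition introduced inside the proof, namely that the interval contains a conditional median. Finally, the result is extended to a randomly selected mask (Theorem E.4).

Later work pursues other guarantees. Zaffran et al. (2024, Theorem 4.3) treat a larger family, including the unmodified CP-MDA-Nested. They obtain level $1-2\alpha$ for i.i.d. data through a parallel with leave-one-out CP. Fan et al. (2026) handle general missingness by reweighting. Moayedikia (2026) pools nested masks under a dominance condition on the scores.

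### Contributions.

After the background of Section 2, we write both algorithms in one form (Section 3). This yields all three parts of ZDJR's theorem by a single argument, without domination or the median condition (Section 4). The proof is in Appendix A and invokes no earlier result on CP.

Its ingredients are standard. The rank count is the classical one of the CP references above. Conditioning on the retained indices is familiar from Mondrian and selective CP (Vovk et al., 2005; Angelopoulos et al., 2024, Lemma 10.7). Zaffran et al. (2024, Appendix D.2) already treat the mask as exogenous randomness. For CP-MDA-Exact, our argument is a condensed form of ZDJR's. What we add, and have not seen elsewhere, is that the same argument gives the nested guarantee at level $1-\alpha$, so that their second and third stages disappear.

Section 5, which the proof does not use, shows that two stronger versions of the theorem are false. One of them was conjectured by ZDJR.

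## 2 Background

**Missing values.** For $k=1,\dots,n+1$, let $Z^{(k)}=(X^{(k)},Y^{(k)})\in\mathbb R^d\times\mathbb R$ be a complete observation. Its mask $M^{(k)}\in\{0,1\}^d$ has a $1$ at each missing coordinate. Index $n+1$ is the test point. Bold letters $\mathbf X,\mathbf Y,\mathbf Z,\mathbf M$ denote whole samples. We write $m\subset m'$ when $m\le m'$ coordinatewise.

Values are *missing completely at random* (MCAR) if $\mathbf M$ is independent of $\mathbf X$. We keep ZDJR's numbering for the other assumptions.

**Assumption A1.** The triples $(X^{(k)},M^{(k)},Y^{(k)})_{k=1}^{n+1}$ are exchangeable.

**Assumption A2.** The law of the fitted imputation function does not depend on the order of the points used to fit it.

**Assumption A3.** Given $\mathbf X$, the responses $\mathbf Y$ are independent of $\mathbf M$.

MCAR and A3 give $\mathbb P(\mathbf M\in\cdot\mid\mathbf X,\mathbf Y)=\mathbb P(\mathbf M\in\cdot\mid\mathbf X)=\mathbb P(\mathbf M\in\cdot)$, that is,
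$$
\mathbf M\perp\!\!\!\perp\mathbf Z. \tag{2}
$$
ZDJR write these two assumptions for a generic observation, and apply them to the whole sample in the proof of their Theorem E.2. For i.i.d. data the two readings coincide. For exchangeable data, the theorem is false under the one-observation reading (Proposition 5.1).

Their domination assumption, **A4**, says that enlarging $m$ moves the lower and upper tail quantiles of $Y\mid(X_{\mathrm{obs}(m)},M=m)$ weakly outwards. We do not assume it.

**Imputation and scores.** The indices $1,\dots,n$ are split into $\mathrm{Tr}$ and $\mathrm{Cal}$ independently of the data, and we regard the split as fixed. All other algorithmic randomness is collected in a variable $\xi$, independent of the data.

An imputation function $\Phi$ and two quantile regressors are fitted on $\mathrm{Tr}$. Let $\ell_m(x)$ and $u_m(x)$ be their lower and upper predictions once $x$ has been masked by $m$ and imputed. The score of Romano et al. (2019) is
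$$
s_m(x,y)=\max\{\ell_m(x)-y,\ y-u_m(x)\}.
$$

**Corrected quantiles.** For a list $S$ of $c\ge0$ reals, set $r_c=\lceil(1-\alpha)(c+1)\rceil$. Let $Q^+(S)$ be its $r_c$-th smallest entry, or $+\infty$ if $r_c=c+1$. The corresponding lower quantile is $Q^-(S)=-Q^+(-S)$.

## 3 Warm-up: two algorithms, one formula

Write $x=X^{(n+1)}$. We recall ZDJR's two forms of missing data augmentation (MDA).

**CP-MDA-Exact.** Set $\hat m=M^{(n+1)}$ and keep the calibration indices $J=\{k\in\mathrm{Cal}:M^{(k)}\subset\hat m\}$. With $Q=Q^+\big((s_{\hat m}(Z^{(k)}))_{k\in J}\big)$, the output is
$$
\widehat C_\alpha=[\ell_{\hat m}(x)-Q,\ u_{\hat m}(x)+Q]=\{y:s_{\hat m}(x,y)\le Q\}. \tag{3}
$$

**CP-MDA-Nested.** For $k\in\mathrm{Cal}$, set $m_k=\max(M^{(k)},M^{(n+1)})$ and
$$
z_k^-=\ell_{m_k}(x)-s_{m_k}(Z^{(k)}),\qquad z_k^+=u_{m_k}(x)+s_{m_k}(Z^{(k)}).
$$
The output is $\big[Q^-((z_k^-)_{k\in J}),\ Q^+((z_k^+)_{k\in J})\big]$. The *unmodified* algorithm takes $J=\mathrm{Cal}$.

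ZDJR's theorem concerns the *modified* algorithm specified in their Theorem E.4. It selects a mask $\hat m\supset M^{(n+1)}$ and takes $J=\{k\in\mathrm{Cal}:m_k=\hat m\}$. The mask $\hat m$ is either prescribed for each test mask, or drawn with probabilities that may depend on how often each mask occurs among the $m_k$.

On this set $J$, the terms $\ell_{m_k}(x)$ and $u_{m_k}(x)$ do not depend on $k$. They come out of the quantiles, and the output is again (3). Hence **both algorithms output (3), for a pair $(\hat m,J)$ determined by $(\mathbf M,\xi)$.**

## 4 Mask-conditional validity in finite samples

**Theorem 4.1** (ZDJR's Theorem 5.3, without A4). *Assume MCAR and A1 to A3.*

1. *CP-MDA-Exact is MCV.*
2. *If the scores $s_{\hat m}(Z^{(k)})$, $k\in J\cup\{n+1\}$, are almost surely distinct, it is exactly MCV: on every conditioning event of positive probability,*
$$
1-\alpha\le\mathbb P\big(Y^{(n+1)}\in\widehat C_\alpha\mid M^{(n+1)}=m,\ \#J=c\big)\le1-\alpha+\frac1{c+1}.
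$$
3. *Both statements also hold for the modified CP-MDA-Nested.*

Item 2 conditions on $\#J$ because this size is random, as in ZDJR's Definition E.1. Item 3 is stronger than theirs: it drops A4 and adds the upper bound. Averaging over $m$ gives marginal validity, their Theorem 5.4, also without A4.

The proof (Appendix A) conditions on all the masks. This fixes $\hat m$ and $J$ and, by (2), leaves the law of $\mathbf Z$ unchanged. Formula (3) then applies one function $s_{\hat m}$ to exchangeable observations. It makes no difference whether $\hat m$ is the actual mask of the test point.

This also explains why domination can be avoided. ZDJR pass from $\hat m$ to $m$ by comparing the laws of $Y$ given $X_{\mathrm{obs}(\hat m)}$ and given $X_{\mathrm{obs}(m)}$, which do differ. But (1) does not condition on the covariates, and the joint law of $(X,Y)$ is the same under both masks.

## 5 Limits: two stronger statements fail

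The following results are proved in Appendix B. The first justifies the reading of MCAR and A3 in Section 2.

**Proposition 5.1** (Independence within each observation is not enough). *Let $\varepsilon\in(0,1)$ and $\#\mathrm{Cal}\ge1/\alpha-1$. There are a data distribution, an imputation and regressors satisfying A1, A2 and A4, with $M^{(k)}\perp\!\!\!\perp Z^{(k)}$ for each $k$, for which both algorithms have coverage $\varepsilon$ given some mask.*

The second concerns ZDJR's conjecture that CP-MDA-Nested is MCV without modification.

**Proposition 5.2** (The modification cannot be dropped). *Let $\alpha<b<\min(2\alpha,1)$. There are an i.i.d. model, an imputation and regressors satisfying MCAR and A1 to A4, and a mask $m$, for which the unmodified CP-MDA-Nested has*
$$
\limsup_{\#\mathrm{Cal}\to\infty}\ \mathbb P\big(Y^{(n+1)}\in\widehat C_\alpha\mid M^{(n+1)}=m\big)\le1-b<1-\alpha.
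$$

So the conjecture fails for arbitrary regressors. For $\alpha\le1/2$, the example also shows that the level $1-2\alpha$ of Zaffran et al. (2024) cannot be raised. It adapts the classical coupling showing that an average of p-values must be doubled to remain valid (Rüschendorf, 1982; Vovk and Wang, 2020).

## 6 Conclusion and perspectives

The validity of CP-MDA rests on two facts: the calibration subset and the working mask are chosen from the masks alone, and all scores use that one mask. Any other rule with these properties has the same guarantee. For instance, one may choose $\hat m\supset M^{(n+1)}$ and keep every $k$ with $M^{(k)}\subset\hat m$.

The regressor in Proposition 5.2 is deliberately poor. It would be useful to know which conditions on the fitted model give level $1-\alpha$ for the unmodified algorithm, as observed in ZDJR's experiments.

# Appendices

Appendix A proves the theorem. Appendix B constructs the two counterexamples.

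## A Proof of Theorem 4.1

*Proof.* Consider either algorithm, and condition on
$$
W=\big(\mathbf M,\ \xi,\ (Z^{(k)})_{k\in\mathrm{Tr}}\big).
$$
This fixes the set $J$, its size $c$, and the function $s_{\hat m}$. By (2), $(\mathbf M,\xi)$ is independent of $\mathbf Z$. The law of $(Z^{(k)})_{k\notin\mathrm{Tr}}$ given $W$ is therefore its law given the training pairs, which is exchangeable by A1. So the scores
$$
S_k=s_{\hat m}(Z^{(k)}),\qquad k\in I=J\cup\{n+1\},
$$
are exchangeable given $W$.

Let $R_j=\#\{k\in I:S_k<S_j\}$. By (3), the test response is covered exactly when $R_{n+1}<r_c$. If the scores are sorted in increasing order, the $i$-th has at most $i-1$ scores strictly below it, and exactly $i-1$ when there are no ties. Thus at least $r_c$ indices $j\in I$ satisfy $R_j<r_c$, and exactly $r_c$ when there are no ties. By exchangeability,
$$
\mathbb P\big(Y^{(n+1)}\in\widehat C_\alpha\mid W\big)
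=\frac{\mathbb E\big[\#\{j\in I:R_j<r_c\}\mid W\big]}{c+1}
\ \ge\ \frac{r_c}{c+1},
$$
with equality if the scores are almost surely distinct.

The last ratio lies in $[1-\alpha,\ 1-\alpha+\frac1{c+1})$. Since $M^{(n+1)}$ and $\#J$ are functions of $W$, averaging proves all three items. $\square$

**Remark A.1** (Other scores and imputations). The proof applies to the set $\{y:s_{\hat m}(x,y)\le Q\}$ for any score, including in classification. It does not use A2, because the algorithms fit $\Phi$ on $\mathrm{Tr}$. If $\Phi$ is instead refitted on the re-masked points indexed by $I$, A2 says that permuting these points leaves the law of $\Phi$ unchanged. The scores are then still exchangeable given $W$, and the rest of the proof is identical.

## B Counterexamples

### B.1 Proof of Proposition 5.1

Take $d=1$ and $X^{(k)}=0$. Let $K$ be uniform on $\{1,\dots,n+1\}$, and let $U$ be uniform on $[0,1)$ and independent of $K$. Set
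$$
M^{(k)}=\mathbf 1\{k=K\},\qquad Y^{(k)}=\big(U+\varepsilon M^{(k)}\big)\bmod1.
$$
The triples are exchangeable. Each $Y^{(k)}$ is uniform given $K$, so $M^{(k)}\perp\!\!\!\perp Z^{(k)}$ and A4 holds with equality. Impute by $0$ and let both regressors be $0$, so that the score is $|y|$.

Given $M^{(n+1)}=1$, both algorithms keep every calibration point, and all calibration scores equal $U$. The bound on $c=\#\mathrm{Cal}$ gives $r_c\le c$, so the output is $[-U,U]$. It contains $(U+\varepsilon)\bmod1$ exactly when $U\ge1-\varepsilon$, which has probability $\varepsilon$. $\square$

### B.2 Proof of Proposition 5.2

Let the $U_k$ be uniform on $[0,1]$ and the $B_k$ be Bernoulli$(1/2)$, all independent. Take $d=2$ and
$$
X^{(k)}=(U_k,1),\qquad M^{(k)}=(0,B_k),\qquad Y^{(k)}=1.
$$
Impute by $0$. Then MCAR and A1 to A3 hold, and so does A4 because the response is constant.

Define $T(t)=b-t$ for $t\le b$ and $T(t)=t$ otherwise. This map preserves the uniform law on $[0,1]$. Let both regressors be a function $g$ with $g(t,1)=t$ and $g(t,0)=T(t)$. The prediction $V_k=g(U_k,1-B_k)$ is then uniform given $B_k$.

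Condition on $M^{(n+1)}=(0,0)$ and $U_{n+1}=t\le b$. Then $m_k=M^{(k)}$, the $k$-th score is $1-V_k$, and
$$
z_k^+=g(t,1-B_k)+1-V_k.
$$
The events $\{z_k^+<1\}$, $k\in\mathrm{Cal}$, are independent, and each has probability
$$
\tfrac12(1-t)+\tfrac12(1-b+t)=1-\tfrac b2>1-\alpha.
$$

Let $c=\#\mathrm{Cal}\to\infty$, so that $r_c/c\to1-\alpha$. By the law of large numbers, at least $r_c$ of these events occur with probability tending to $1$. In that case the upper endpoint of the interval is below $Y^{(n+1)}=1$. Integrating over $t\in[0,b]$ by dominated convergence, the miscoverage given $M^{(n+1)}=(0,0)$ has lower limit at least $b$. $\square$
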